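\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{aspt}[theorem]{Assumption}
\newtheorem*{thm*}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T^m}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Cal}{\mathrm{cal}}

\title{Frequency-dependent selection repairs misspecified non-linear filters}
\author{Claude}
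\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A replicator-mutator equation performs Bayesian filtering when mutation has the same law as the hidden signal. Pathiraja and Wacker showed in a scalar linear-Gaussian example that a non-local fitness can compensate for a wrong mutation law, and asked what happens in non-linear problems. We answer this question for bounded observation functions. For constant fitness parameters we compute the exact worst-case error relative to the optimal filter. It is infinite at the parameters that are best in the linear example. If the interaction is instead tuned from the observations, the covariance of the population matches its actual error for a general class of signals, and the entropy bound on the error of the Bayes filter is retained. For diffusions on a torus we show that calibration of the whole distribution controls the distance to the optimal filter of the \emph{true} signal. As a consequence, a population that mutates with the wrong drift and the wrong diffusion matrix, and merely favours the traits it has under-predicted, converges in time average to the solution of the true Kushner-Stratonovich equation. One generic scalar observation suffices.
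\end{abstract}

\tableofcontents

\section{Introduction}

A population undergoing mutation and selection obeys the same equation as the posterior distribution of a hidden Markov process \cite{DM04,Sha09,Har09}. Traits play the role of hidden states, selection is the Bayes update, and mutation is the prediction step. The last of these identifications is demanding, since it requires mutation to have the same law as the signal. No biological mechanism guarantees this, and in data assimilation it amounts to assuming a perfect model. This paper studies how far frequency-dependent selection can make up for a wrong mutation law.

\subsection{The non-local replicator-mutator equation}

Let a signal $X$ be observed through
\begin{equation}\label{eq:obs}
dZ_t=h(X_t)\,dt+dB_t ,
\end{equation}
where $B$ is a standard Brownian motion in $\R^n$ independent of $X$. (A general noise covariance is absorbed into $h$.) For a piecewise linear approximation of $Z$, Pathiraja and Wacker \cite{PW24} consider the Crow-Kimura equation
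\begin{equation}\label{eq:CK}
\begin{split}
\partial_t\rho_t(x)&=\underbrace{\cL^*\rho_t(x)}_{\text{mutation}}+\underbrace{\rho_t(x)\big(\E_{z\sim\rho_t}[f_t(x,z)]-\E_{\rho_t\otimes\rho_t}[f_t]\big)}_{\text{selection}},\\
f_t(x,z)&=-\frac r2|h(x)-\dot Z_t|^2+s\,(h(x)-\dot Z_t)\cdot(h(z)-\dot Z_t),\qquad r>0,\ s<r .
\end{split}
\end{equation}
The choice $(r,s)=(1,0)$ gives the Bayes filter for the model with generator $\cL$. In linear-Gaussian problems they identify $s=0$ with multiplicative covariance inflation and $r-s=1$ with additive inflation. For a scalar linear signal with an unmodelled constant bias, they find a pair $(r,s)$ that minimises the mean squared error (MSE) and also makes the variance of the population equal to that error. This pair depends on the bias. They leave open whether non-local fitness brings similar benefits in non-linear and multivariate problems \cite[Sections 1.3 and 6]{PW24}.

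\subsection{Filtering with a misspecified signal}

The excess MSE of a misspecified Bayes filter is at most twice the relative entropy between the true and assumed signal laws. This follows from identities of Duncan type \cite{Dun70,COC99,Wei10}, and related entropy bounds underlie risk-sensitive filtering \cite{BJP02}. Recent total variation estimates bound the distance to the optimal filter by a multiple of the model error \cite{GACM26}. Results of this kind quantify the error but do not correct the reported uncertainty.

Corrections that match the spread of a filter to its innovations go back at least to \cite{Meh72} and are widely used as adaptive inflation \cite{And07}. In non-linear systems a form of adaptive inflation is known to give stability \cite{TMK16}. Predictively oriented filters \cite{SDO26,WNO26} are designed to avoid overconfidence, and their accuracy has been assessed numerically. The conformal method of \cite{SZL24} controls coverage of the filter's particles, which stand in for the hidden state. Among learning approaches, online maximum likelihood \cite{SP19} works within a parametric family, and training with proper scoring rules \cite{BBBCS26} requires trajectories that include the hidden state.

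Outside filtering, calibration can be achieved without any model when the outcomes are observed \cite{FV98,VTS05,KF08}, and without losing accuracy to a given forecaster \cite{FH23}. We borrow from this work the idea of feeding accumulated forecast errors back into the forecast. Two things are different here. The outcome $X_t$ is never observed, and the forecast cannot be chosen freely, since only its rate of change is controlled.

\subsection{Main contributions}

Our main result is that mutation need not resemble the signal.

\begin{thm*}[Informal Theorems \ref{thm:rigid} and \ref{thm:learn}]
Let the signal and the mutation process be two diffusions on a torus, with arbitrary smooth drifts and arbitrary positive definite diffusion matrices. Add a frequency-dependent term to the log-likelihood fitness.
\begin{enumerate}
\item If the population is nearly calibrated, and the added term is bounded and does not on average work against the true trait, then the population is close to the optimal filter of the true signal.
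\item For a generic scalar observation function, a rule that raises the fitness of under-predicted traits makes the time-averaged total variation distance to that filter tend to zero. If the added fitness is capped at $R$, the excess MSE is $O(1/R)$.
\end{enumerate}
\end{thm*}

The first statement is special to populations that are selected by the likelihood. In general calibration says little about accuracy: the invariant law of the signal is a calibrated forecast that ignores the data \cite{GBR07}.

We reach this result by first settling the question of \cite{PW24} for the quadratic fitness in \eqref{eq:CK}. The results are summarised below.

\begin{center}
\begin{tabularx}{\textwidth}{|l|X|l|}
\hline
\textbf{Fitness}&\textbf{Behaviour in non-linear problems}&\textbf{Result}\\\hline
Constant $(r,s)$&The worst-case MSE ratio is $1/(r-2s)$ if $(r-s)^2\le r$ and $2s<r$, and is infinite otherwise.&Theorem \ref{thm:const}\\\hline
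Self-tuned $s$, with $r=I+s$&The covariance matches the error and the entropy bound is kept. Any finite list of estimators can be matched in MSE.&Theorem \ref{thm:tune}\\\hline
General frequency dependence&The optimal filter of the true signal is recovered.&Theorem \ref{thm:learn}\\\hline
\end{tabularx}
\end{center}

The first two rows require no ergodicity, stability or observability. We assume throughout that $h$ is bounded and that the population is infinite.

\subsection{Notation}

The trait space is Polish, paths are c\`adl\`ag, and $h$ is bounded and continuous.
\begin{itemize}
\item[] $P$ is the law of the signal and $Q$ is the law of the mutation process.
\item[] $\cD_T$ is the relative entropy $\KL(P|Q)$ of their restrictions to $[0,T]$.
\item[] $\cZ_t$ and $\cF_t$ are the filtrations of $Z$ and of $(X,B)$. Expectations $\E$ refer to the true model.
\item[] $\pi_t$ is the conditional law of $X_t$ given $\cZ_t$, and $\rho_t$ is the population. We write $\rho(\varphi)=\int\varphi\,d\rho$.
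\item[] $\bar h_t$ and $C_t$ are the mean and covariance of $h$ under $\rho_t$, and $e_t=h(X_t)-\bar h_t$.
\item[] $|\cdot|$ is the Euclidean or Frobenius norm, $|\cdot|_1$ the $\ell^1$ norm and $\|\cdot\|_1$ the $L^1(dx)$ norm.
\item[] $K$ is a constant that may change from line to line.
\end{itemize}
The cumulative error, optimal error and spread are
\[
\cE_T=\E\int_0^T|e_t|^2dt,\qquad \cE_T^*=\E\int_0^T|h(X_t)-\pi_t(h)|^2dt,\qquad \cV_T=\E\int_0^T\operatorname{Tr}C_t\,dt .
\]
Note that $\cE_T-\cE_T^*=\E\int_0^T|\pi_t(h)-\bar h_t|^2dt\ge0$.

\section{An information inequality for replicator-mutator filters}

Put $a=r-s$. Up to normalisation, \eqref{eq:CK} gives a mutation path $\xi$ the weight
\begin{equation}\label{eq:weight0}
\exp\Big(a\int_0^th(\xi_u)\cdot dZ_u-\frac r2\int_0^t|h(\xi_u)|^2du+s\int_0^th(\xi_u)\cdot\bar h_u\,du\Big).
\end{equation}
This expression makes sense for the observation \eqref{eq:obs} itself, and we use it to define the continuous time filter.\footnote{The last term of \eqref{eq:weight0} does not appear in the unnormalised equation of \cite[Lemma 3.1]{PW24}. It is required by \eqref{eq:CK} and by the moment equations on which their misspecification analysis rests.} It is the case $F_t=\frac12(a^2-r)|h-\bar h_t|^2$ of the It\^o equation
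\begin{equation}\label{eq:RM}
d\rho_t=\cL^*\rho_t\,dt+a\,\rho_t\,(h-\bar h_t)\cdot(dZ_t-\bar h_t\,dt)+\rho_t\,(F_t-\rho_t(F_t))\,dt .
\end{equation}
We call $F$ the \emph{added fitness}. A solution of \eqref{eq:RM} means a process satisfying $\rho_t(\varphi)=Q[\varphi(\xi_t)\Lambda_t]/Q[\Lambda_t]$, where
\begin{equation}\label{eq:weight}
\begin{split}
\log\Lambda_t(\xi)={}&a\int_0^t(h(\xi_u)-\bar h_u)\cdot(dZ_u-\bar h_u\,du)-\frac{a^2}2\int_0^t|h(\xi_u)-\bar h_u|^2du\\
&+\int_0^t\big(F_u(\xi_u)-\rho_u(F_u)\big)\,du .
\end{split}
\end{equation}
This definition does not require $Q$ to be Markov.

We allow any added fitness that has the form $F_t(x)=F(t,x,\bar h_t)$ up to a term independent of $x$. Here $F$ is $\cZ_t$-progressive, and on bounded time intervals it is bounded and Lipschitz in its last argument $y$ for $|y|\le\|h\|_\infty$, with integrable random constants. The selective advantage that it gives to the true trait is
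\[
\cA_T=\E\int_0^T\big(F_t(X_t)-\rho_t(F_t)\big)\,dt .
\]

\begin{lemma}\label{lem:info}
Equation \eqref{eq:RM} has a unique solution, and $Q[\Lambda_t]=1$. For every signal,
\begin{equation}\label{eq:info}
a(2-a)\,\cE_T+2\cA_T\le\cE_T^*+2\cD_T .
\end{equation}
In particular, for constant $(r,s)$,
\begin{equation}\label{eq:infors}
(r-2s)\,\cE_T+(r-a^2)\,\cV_T\le\cE_T^*+2\cD_T .
\end{equation}
\end{lemma}

The proof is in Section \ref{pf:info}. For $a=1$ and $F=0$ this is the known bound for the Bayes filter \cite{Wei10}. The way $\cA_T$ enters is a stochastic counterpart of the passivity of replicator dynamics \cite{Mab21}.

If the spread equals the error, that is $\cV_T=\cE_T$, the left side of \eqref{eq:infors} becomes $a(2-a)\cE_T$ whatever the value of $r$. On the line $r-s=1$, a calibrated population therefore satisfies exactly the same bound as the Bayes filter. Multiplicative inflation meets this line only at the Bayes filter itself, which explains the role of the non-local term.

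\section{Constant fitness parameters: the exact worst case}

Let $\mathcal R(r,s)$ be the supremum of $\liminf_{T\to\infty}\cE_T/\cE_T^*$ over all correctly specified problems ($P=Q$) with non-zero optimal error. It measures the harm that the parameters can do when no correction was needed.

\begin{theorem}\label{thm:const}
For $r>0$ and $s<r$,
\[
\mathcal R(r,s)=\begin{cases}\dfrac1{r-2s}&\text{if }(r-s)^2\le r\text{ and }2s<r,\\[2mm] \infty&\text{otherwise.}\end{cases}
\]
The supremum is unchanged if it is restricted to stationary two-state Markov signals.
\end{theorem}

The proof is in Section \ref{pf:const}. In particular, every multiplicative inflation $r>1$, $s=0$ has an infinite worst case.

The same is true of the pair found in \cite[Lemma 4.7]{PW24}. To see this, scale their example so that $h(x)=x$, with drift $Gx+b$ and diffusion coefficient $\Sigma$. In steady state, with gain $k=aC$ and $\lambda=k-G>0$, the MSE is $E=(\Sigma+k^2)/(2\lambda)+\nu$, where $\nu=b^2/\lambda^2$. Minimising over $k$ gives $k=E+\nu$. The condition $C=E$ and the Riccati equation $rC^2=2GC+\Sigma$ then give, for $b\neq0$,
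\[
a=1+\nu/E>1,\qquad r=a(2-a)-2\lambda\nu/E^2<1 .
\]
Thus $r<a^2$, and these parameters cannot safely be held fixed in a non-linear problem.

\section{Self-tuning fitness \& covariance calibration}

From now on $a=1$. We let the observations determine the interaction, under a mild regularity condition on the signal.

\begin{aspt}\label{ass:reg}
There is $\kappa<\infty$ such that $\big\|\E[\,|h(X_{t+u})-h(X_t)|^2\mid\cF_t]\big\|_{L^2}\le\kappa u$ for all $t\ge0$ and $0\le u\le1$.
\end{aspt}

This holds for finite-state Markov chains. For Lipschitz $h$ it also holds for It\^o processes with bounded diffusion coefficient and drift bounded in $L^4$.

Let $\hat h^1,\dots,\hat h^l$ be $\cZ_t$-progressive estimators of $h(X_t)$, bounded by $\|h\|_\infty$, which serve as benchmarks. The list may be empty. Define
\[
\Phi_t(x)=\Big((h(x)-\bar h_t)(h(x)-\bar h_t)^\top-C_t,\ \ \big((\hat h_t^i-\bar h_t)\cdot(h(x)-\bar h_t)\big)_{i\le l}\Big),
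\]
so that $\rho_t(\Phi_t)=0$. Set $t_0=0$, $t_k-t_{k-1}=\tau_k=k^{-1/4}$ and $Y_k=Z_{t_k}-Z_{t_{k-1}}$. The integral of $\Phi_t(X_t)$ over $[t_{k-1},t_k]$ is not observed. We estimate it by
\[
\Delta_k=\Big(\frac{Y_kY_k^\top}{\tau_k}-I-\int(\bar h\,dZ^\top+dZ\,\bar h^\top)+\int(\bar h\bar h^\top-C)\,dt,\ \ \Big(\int(\hat h^i-\bar h)\cdot(dZ-\bar h\,dt)\Big)_{i\le l}\Big),
\]
with all integrals taken over that interval. Fix $\gamma\in(0,2/3)$ and take
\begin{equation}\label{eq:tune}
F_t=\eta_k\langle\hat U_{k-1},\Phi_t\rangle\quad\text{for }t\in[t_{k-1},t_k),\qquad \hat U_k=\sum_{j=1}^k\Delta_j,\qquad\eta_k=k^{-(1+3\gamma)/4}.
\end{equation}
For $l=0$ this is the fitness in \eqref{eq:CK} with matrix parameters $s=-2\eta_k\hat U_{k-1}$ and $r=I+s$, where $r$ need not stay positive. Non-conformity is rewarded in the directions where past errors have exceeded the spread. Each benchmark adds a term linear in $h(x)$.

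\begin{theorem}\label{thm:tune}
Under Assumption \ref{ass:reg} there is $K$, depending only on $n,l,\gamma,\kappa$ and $\|h\|_\infty$, such that the population with fitness \eqref{eq:tune} satisfies, for all $T\ge1$,
\begin{align}
\cE_T&\le\cE_T^*+2\cD_T+KT^{1-\gamma},\label{eq:t1}\\
\Big\|\frac1T\int_0^T(e_te_t^\top-C_t)\,dt\Big\|_{L^2}&\le\omega_T:=KT^{-1/3}\big(1+T^{\gamma-1}\cD_T\big)^{1/2},\label{eq:t2}\\
\frac{\cE_T}T&\le\frac1T\,\E\int_0^T|h(X_t)-\hat h^i_t|^2dt+2\omega_T,\qquad i\le l.\label{eq:t3}
\end{align}
If $\cD_T=O(T)$, the average in \eqref{eq:t2} also tends to zero almost surely.
\end{theorem}

The proof is in Section \ref{pf:tune}. Suppose that $Q$ is a diffusion with diffusion matrix $\Sigma>0$ and that the signal has an additional drift $b_t$. By Girsanov's theorem, $2\cD_T\le2\cD_0+\E\int_0^Tb_t^\top\Sigma^{-1}b_t\,dt$. So if $\cD_0<\infty$, every bounded bias is covered, including those that depend on time and on the path.

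Take as benchmarks the Bayes filter and finitely many filters with constant $(r,s)$, run in parallel. The population is then asymptotically as accurate as the best of them, and its covariance equals its error matrix. This is the non-linear, multivariate counterpart of \cite[Lemma 4.7]{PW24}, obtained without knowledge of the bias.

The exponent in \eqref{eq:t2} cannot be improved by any method, as the next lemma shows. Its proof is in Section \ref{pf:lower}.

\begin{lemma}\label{lem:lower}
For every large $T$ there are a three-state Markov model $Q$, a scalar $h$ with $|h|\le1$, and two signals with $\kappa=4$ and $\cD_T=\log2$, with the following property. For any $\cZ_t$-progressive processes $(\bar h_t,C_t)$ with $|\bar h_t|\le1$, the left side of \eqref{eq:t2} is at least $\frac14T^{-1/3}$ for one of the two signals.
\end{lemma}

\section{Calibration \& recovery of the optimal filter}\label{sec:torus}

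Theorem \ref{thm:tune} calibrates second moments. We now show that calibrating the whole distribution removes the effect of the misspecification.

Let the trait space be $\T=\R^m/\mathbb Z^m$, and let
\[
\cL=g\cdot\nabla+\tfrac12\nabla\cdot\Sigma\nabla\quad\text{(mutation)},\qquad \cL_\circ=g_\circ\cdot\nabla+\tfrac12\nabla\cdot\Sigma_\circ\nabla\quad\text{(signal)} .
\]
Here $g,g_\circ,h$ are smooth, $\Sigma$ and $\Sigma_\circ$ are positive definite, and $\rho_0,\pi_0$ are smooth positive densities. We do not assume $\Sigma=\Sigma_\circ$, so $\cD_T$ may be infinite. Let $\cC_\beta$ be the class of signals with
\[
\|g_\circ\|_{C^2}\le\beta,\qquad\beta^{-1}I\le\Sigma_\circ\le\beta I,\qquad\|\log\pi_0\|_{C^2}\le\beta .
\]
Every signal as above lies in some $\cC_\beta$. Constants in this setting may depend on $g,\Sigma,h$ and $\beta$.

We take $F_t$ piecewise continuous in $t$ with values in $C^\infty(\T)$. Multiplication by $e^{-h\cdot Z_t}$ turns the unnormalised equations into linear parabolic equations \cite{BC09}. Hence $\rho_t$ and $\pi_t$ have smooth positive densities, which satisfy their equations pointwise. Define
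\begin{align*}
\dist_T&=\frac1T\,\E\int_0^T\|\rho_t-\pi_t\|_1\,dt,\\
\Cal&=\sup_{G}\ \limsup_{T\to\infty}\frac1T\,\E\int_0^T\Big(G(X_t,\rho_t)-\int G(x,\rho_t)\rho_t(x)\,dx\Big)dt .
\end{align*}
The supremum is over functions $G(x,\rho)$ with $|G|\le1$ that are jointly continuous, for the weak topology in $\rho$. Thus $\Cal=0$ says that, over the times when the population is near $\rho$, the hidden state is distributed approximately as $\rho$. This is an in-expectation version of weak calibration \cite{KF08}. Clearly $\Cal\le\limsup_T\dist_T$, and the next theorem gives a converse.

\begin{theorem}\label{thm:rigid}
There are $\lambda,K>0$ such that, for every signal in $\cC_\beta$ and every uniformly bounded added fitness,
\begin{equation}\label{eq:rigid}
\limsup_{T\to\infty}\Big(\lambda\,\dist_T^2+\frac{\cE_T-\cE_T^*}{2T}+\frac{\cA_T}T\Big)\le K\sqrt{\Cal}.
\end{equation}
The constants do not depend on the fitness or on its bound. In particular, if $F_t=F(\cdot,\rho_t)$ for a fixed continuous $F$, then $\lambda\limsup_T\dist_T^2\le K\sqrt{\Cal}+\|F\|_\infty\Cal$.
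\end{theorem}

The proof is in Section \ref{pf:rigid}. To make use of it, the observations must carry enough information to check calibration. Some condition is necessary, since the drift of an independent coordinate that $h$ ignores cannot be detected.

Let $\mathcal U$ be the smallest family of functions $u(x,S)$, with $S$ positive definite, that contains the components of $h$ and is closed under $(u,u')\mapsto\nabla_xu\cdot S\nabla_xu'$. These are the quantities revealed by iterated quadratic covariations of $h(X)$.

\begin{aspt}\label{ass:obs}
There are a finite vector $u$ of functions in $\mathcal U$ and a closed Lebesgue-null set $\mathcal N\subset\T$ such that, for $x,x'\notin\mathcal N$, the equality $u(x,S)=u(x',S')$ implies $x=x'$.
\end{aspt}

This holds if $h$ is injective. It also holds for a typical scalar observation in any dimension, as is proved in Section \ref{pf:generic}.

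\begin{lemma}\label{lem:generic}
If $d$ is large enough in terms of $m$, then Lebesgue-almost every real trigonometric polynomial $h$ of degree at most $d$ satisfies Assumption \ref{ass:obs}.
\end{lemma}

We now describe the selection rule. Let $1/\eps\ge3$ be an integer. Let $\phi=(\phi_1,\dots,\phi_J)$ be a smooth partition of unity formed by the translates along $\eps\mathbb Z^m$ of one non-negative function supported in a cube of side $2\eps$. The vector $\rho(\phi)$ is a histogram of the population.

Divide time into blocks $t_k=t_0+k\tau$. Let $c_k$ be the histogram $\rho_{t_k}(\phi)$ with entries rounded down to multiples of $\eps/(2J)$, so that $c_k$ takes finitely many values. Let $\hat\phi_k$ be the bounded, nearly unbiased estimator of $\phi(X_{t_k})$ that Lemma \ref{lem:est} constructs from the observations in $[t_k,t_{k+1}]$. The rule keeps a payoff table $\theta_k(c)\in[-R,R]^J$, with $\theta_0=0$, and sets
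\begin{equation}\label{eq:rule}
\begin{split}
F_t(x)&=\theta_k(c_k)\cdot\phi(x)\qquad\text{for }t\in[t_k,t_{k+1}),\\
\theta_{k+1}(c_k)&=\operatorname{clip}_{[-R,R]}\Big(\theta_k(c_k)+\eta\,\big(\hat\phi_k-\rho_{t_k}(\phi)\big)\Big).
\end{split}
\end{equation}
The other rows of the table are unchanged. In words, a trait gains fitness if, when the population last looked as it does now, that trait was right more often than its frequency suggested. We put $F=0$ on $[0,1)$ and start the rule at time $1$.

\begin{theorem}\label{thm:learn}
Let Assumption \ref{ass:obs} hold.
\begin{enumerate}
\item For each $\beta$ there is $K$ such that, for every $R\ge1$, the remaining parameters of \eqref{eq:rule} can be chosen so that every signal in $\cC_\beta$ satisfies
\[
\limsup_{T\to\infty}\Big(\dist_T^2+\frac{\cE_T-\cE_T^*}T\Big)\le\frac KR .
\]
\item There is a deterministic schedule of restarts with $R=1,2,\dots$, depending only on $g,\Sigma$ and $h$, such that for all $g_\circ,\Sigma_\circ$ and $\pi_0$,
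\[
\lim_{T\to\infty}\frac1T\,\E\int_0^T\|\rho_t-\pi_t\|_1\,dt=0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:learn}. Under Assumption \ref{ass:obs} one could also try to estimate $g_\circ$ and $\Sigma_\circ$ and change the model. The theorem shows that neither step is needed: mutation is left as it is, and the rule only compares predicted with realised frequencies.

The update of the table is online gradient ascent \cite{Zin03}. Training a filter on the states that it produces itself is also the idea of \cite{SVBB16}, in discrete time.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:info}}\label{pf:info}

\begin{proof}
Up to a term independent of $\xi$, the exponent \eqref{eq:weight} equals
\[
a\int_0^th(\xi_u)\cdot dZ_u+\int_0^tG(u,\xi_u,\bar h_u)\,du,
\]
where $G$ is bounded and Lipschitz in its last argument. Fix a version of the first integral that is jointly measurable in $(\xi,Z)$. Replace $\bar h$ by an input path $y$, and let the output at time $t$ be the mean of $h(\xi_t)$ under the resulting normalised weight.

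For two inputs $y,y'$, interpolate linearly between the two exponents. The derivative of the output is the covariance of $h(\xi_t)$ with the difference of the exponents, so the outputs differ by at most $K\int_0^t|y_u-y'_u|du$. Picard iteration gives a unique, adapted fixed point. By It\^o's formula,
\begin{equation}\label{eq:dLambda}
d\Lambda_t=\Lambda_t\big[a(h(\xi_t)-\bar h_t)\cdot(dZ_t-\bar h_t\,dt)+(F_t(\xi_t)-\rho_t(F_t))\,dt\big].
\end{equation}
Both coefficients have $Q$-integral zero. The stochastic Fubini theorem, applied after localisation, gives $Q[\Lambda_t]=1$.

Suppose $\cD_T<\infty$. By the Kallianpur-Striebel formula \cite{BC09}, the conditional law of $X|_{[0,T]}$ is $\Lambda^*_TP$, where $\Lambda^*$ is the weight for $a=1$, $F=0$ and the model $P$. The law of $(X,Z)$ on $[0,T]$ is absolutely continuous with respect to the product of $Q$ and Wiener measure, so we may substitute $\xi=X$ in \eqref{eq:weight}. Since $dZ_t-\bar h_tdt=e_tdt+dB_t$,
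\[
\E\log\Lambda_T(X)=\big(a-\tfrac12a^2\big)\cE_T+\cA_T,\qquad\E\log\Lambda_T^*(X)=\tfrac12\cE_T^* .
\]
Therefore
\[
0\le\E\,\KL(\Lambda_T^*P\,|\,\Lambda_TQ)=\cD_T+\tfrac12\cE_T^*-\big(a-\tfrac12a^2\big)\cE_T-\cA_T ,
\]
which is \eqref{eq:info}. For constant $(r,s)$ we have $2\cA_T=(a^2-r)(\cE_T-\cV_T)$ and $2a-r=r-2s$. This gives \eqref{eq:infors}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}\label{pf:const}

\begin{proof}
The upper bound follows from \eqref{eq:infors} with $\cD_T=0$. For the lower bound, let $X$ be the stationary chain on $\{0,1\}$ that flips at rate $\eps$, and let $h(x)=x$. Put $L=\log(1/\eps)$ and let $\eps\to0$.

The optimal filter $p_t=\pi_t(\{1\})$ is an ergodic diffusion with drift $\eps(1-2p)$ and noise coefficient $p(1-p)$ \cite{Won65}. Its stationary density is proportional to $(p(1-p))^{-2}\exp(-2\eps/(p(1-p)))$. The integral of this function is asymptotic to $1/\eps$, and its integral against $p(1-p)$ is asymptotic to $2L$. Hence
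\begin{equation}\label{eq:wonham}
\lim_{T\to\infty}\cE_T^*/T=(2+o(1))\,\eps L .
\end{equation}

Let $q_t=\rho_t(\{1-X_t\})$ be the frequency of the wrong trait, so that $|e_t|=q_t$. Put $\mu=(a^2-r)/2$. By \eqref{eq:RM}, $q$ is Markov with generator
\[
\mathcal G\varphi=\big[\eps(1-2q)+q(1-q)(\mu(1-2q)-aq)\big]\varphi'+\tfrac12a^2q^2(1-q)^2\varphi''+\eps\big(\varphi(1-q)-\varphi(q)\big).
\]
Take a weak limit of the time-averaged laws of $q$ along a sequence realising $\liminf\cE_T/T$, and denote its mean by $\langle\cdot\rangle$. Then $\liminf\cE_T/T=\langle q^2\rangle$, and $\langle\mathcal G\varphi\rangle=0$ for all $\varphi\in C^2[0,1]$.

\medskip\noindent\textbf{Case 1: $r<a^2$.} Let $\alpha=r/a^2\in(0,1)$. Use $\varphi=(q+\sigma)^\alpha$ and let $\sigma\downarrow0$. The term $\eps\varphi'$ converges monotonically and all other terms converge boundedly. The terms of order $q^\alpha$ that do not involve $\eps$ cancel, because $\mu+\frac12a^2(\alpha-1)=0$. With Jensen's inequality we obtain
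\[
\eps\alpha\langle q\rangle^{\alpha-1}\le\eps\alpha\langle q^{\alpha-1}\rangle\le K(\eps+\langle q\rangle).
\]
Hence $\langle q\rangle\ge\eps^{1/(2-\alpha)}/K$. The choice $\varphi=q$ gives $(\mu-4\eps)\langle q\rangle\le K\langle q^2\rangle$. Since $\mu>0$ and $2-\alpha>1$, it follows that $\langle q^2\rangle/(\eps L)\to\infty$.

\medskip\noindent\textbf{Case 2: $r\ge a^2$.} We may assume $\langle q^2\rangle\to0$, since otherwise \eqref{eq:wonham} already makes the ratio unbounded. Fix $\delta\in(0,1/3)$ and put $\sigma=\eps^{1-\delta}/2$. As $\mu\le0$,
\[
\mathcal G\log(q+\sigma)\le2\eps^\delta+Kq+\eps\log(2/\sigma)-\frac{a^2}2\Big(\frac q{q+\sigma}\Big)^2 .
\]
So $q\le\sigma$ with probability $1-o(1)$. On that event $\ell:=\log(q/(1-q))\le-(1-\delta)L$.

At a jump $\ell$ changes sign. Between jumps it has noise coefficient $a$ and drift $-2\eps\sinh\ell-r/2+sq$. Choose a smooth non-decreasing $\psi$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[1-\delta,\infty)$, with $\psi'\le1/(1-3\delta)$. Take $\varphi=\psi(\ell/L)$.

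The jump part of $\mathcal G\varphi$ has mean $(1-o(1))\eps$. The remaining part is supported on $\delta L\le\ell\le(1-\delta)L$, where $q=1-o(1)$ and the drift is $-(r-2s)/2+o(1)$. Therefore
\[
(1-o(1))\,\eps\le\frac1L\Big(\frac{(r-2s)_+}{2(1-3\delta)}+o(1)\Big)\langle q^2\rangle .
\]
Compare this with \eqref{eq:wonham} and let $\delta\downarrow0$. We get $\mathcal R\ge1/(r-2s)_+$, with $1/0=\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tune}}\label{pf:tune}

\begin{proof}
Since $h$ is bounded and $\tau_k\le1$, we have $\E|\Delta_k|^2\le K$. The solution is constructed block by block using Lemma \ref{lem:info}. Put $U_t=\int_0^t\Phi_u(X_u)\,du$ and $\alpha=(1+3\gamma)/4$.

\medskip\noindent\textbf{Step 1: the estimator.} Let $\tilde h$ be the average of $h(X)$ over the $k$th block. Then $Y_k=\tau_k\tilde h+B_{t_k}-B_{t_{k-1}}$, and the Brownian increment is independent of $X$ and $\cF_{t_{k-1}}$ jointly. The It\^o integrals against $B$ have conditional mean zero. Hence
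\[
b_k:=\E[\Delta_k-(U_{t_k}-U_{t_{k-1}})\mid\cF_{t_{k-1}}]=\Big(-\E\Big[\int_{t_{k-1}}^{t_k}(h(X_t)-\tilde h)(h(X_t)-\tilde h)^\top dt\,\Big|\,\cF_{t_{k-1}}\Big],\ 0\Big).
\]
The integral of $|h(X_t)-\tilde h|^2$ can only increase if $\tilde h$ is replaced by $h(X_{t_{k-1}})$. So Assumption \ref{ass:reg} gives $\|b_k\|_{L^2}\le\kappa\tau_k^2=\kappa k^{-1/2}$. The rest of the estimation error is a martingale whose increments are bounded in $L^2$. Thus
\begin{equation}\label{eq:esterr}
\|\hat U_N-U_{t_N}\|_{L^2}\le K\sqrt N .
\end{equation}

\noindent\textbf{Step 2: the feedback favours the true trait.} We have $\cA_{t_N}=\sum_{k\le N}\eta_k\E\langle\hat U_{k-1},\Delta_k-b_k\rangle$. Use
\[
2\langle\hat U_{k-1},\Delta_k\rangle=|\hat U_k|^2-|\hat U_{k-1}|^2-|\Delta_k|^2,\qquad 2\langle\hat U_{k-1},b_k\rangle\le\frac\alpha k|\hat U_{k-1}|^2+\frac k\alpha|b_k|^2 .
\]
Since $\hat U_0=0$ and $\eta_{k-1}-\eta_k\ge\alpha\eta_k/k$ for $k\ge2$, summation by parts gives
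\[
2\cA_{t_N}\ge\eta_N\E|\hat U_N|^2-K\sum_{k\le N}\eta_k .
\]
Inserting this in \eqref{eq:info} yields
\begin{equation}\label{eq:both}
\cE_{t_N}-\cE^*_{t_N}+N^{-\alpha}\E|\hat U_N|^2\le2\cD_{t_N}+KN^{1-\alpha}.
\end{equation}

\noindent\textbf{Step 3: conclusion.} Choose $N$ with $t_N\le T<t_{N+1}$. Then $N\asymp T^{4/3}$, $N^\alpha\asymp T^{1/3+\gamma}$ and $\cD_{t_N}\le\cD_T$. The quantities $\cE$, $\cE^*$ and $U$ change by at most $K$ on $[t_N,T]$. So \eqref{eq:both} gives \eqref{eq:t1}.

Since $\cE\ge\cE^*$, the bounds \eqref{eq:esterr} and \eqref{eq:both} also give $\|U_T/T\|_{L^2}\le\omega_T$. The first component of $U_T$ yields \eqref{eq:t2}. The other components yield \eqref{eq:t3}, because
\[
|e_t|^2\le|h(X_t)-\hat h_t^i|^2+2(\hat h_t^i-\bar h_t)\cdot e_t .
\]
If $\cD_T=O(T)$, then $\omega_T$ decays like a power of $T$. By the Borel-Cantelli lemma, $U_T/T\to0$ almost surely along each geometric sequence of times. As $U$ is Lipschitz, the same holds as $T\to\infty$.
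\end{proof}

\subsection{Proof of Lemma \ref{lem:lower}}\label{pf:lower}

\begin{proof}
We use a two-point argument, as is usual for quadratic functionals \cite{DN90}. Let $\tau=T^{-1/3}$, let the states be $0$ and $\pm\sqrt\tau$, and let $h(x)=x$. Under $P_0$ the signal stays at $0$. Under $P_1$ it is stationary and flips between $\pm\sqrt\tau$ at rate $1/\tau$. With $Q=(P_0+P_1)/2$, both signals have $\cD_T=\log2$ and satisfy Assumption \ref{ass:reg} with $\kappa=4$.

Under $P_1$, the process $m_t=\pi_t(h)$ starts from $0$, with drift $-2m/\tau$ and noise coefficient $\tau-m^2$. So $\E m_t^2\le\tau^3/4$. The relative entropy between the two laws of $Z$ is $\frac12\E\int_0^Tm_t^2dt\le1/8$, and by Pinsker's inequality their total variation distance is at most $1/4$.

The statistic $Y=T^{-1}\big(2\int_0^T\bar h\,dZ-\int_0^T(\bar h^2-C)\,dt\big)$ depends only on $Z$. Under $P_j$,
\[
\frac1T\int_0^T(e_t^2-C_t)\,dt=j\tau-Y+\frac2T\int_0^T\bar h_t\,dB_t .
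\]
For at least one $j$, the event $|j\tau-Y|\ge\tau/2$ has $P_j$-probability at least $3/8$, so that $\|j\tau-Y\|_{L^2}\ge0.3\,\tau$. The stochastic integral term has norm at most $2T^{-1/2}=o(\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}\label{pf:rigid}

We begin with an entropy balance. Let $b=g_\circ-g$ and define
\begin{equation}\label{eq:J}
\begin{split}
\cJ(\pi,\rho)&=\int\Big(\log\frac\pi\rho\ \cL_\circ^*\pi-\frac\pi\rho\,\cL^*\rho\Big)dx\\
&=\int\pi\,\nabla\log\frac\pi\rho\cdot\Big(b-\tfrac12\Sigma_\circ\nabla\log\pi+\tfrac12\Sigma\nabla\log\rho\Big)dx .
\end{split}
\end{equation}
Let $v_t=\pi_t(h)-\bar h_t$, and let $d\nu_t=dZ_t-\pi_t(h)dt$ be the innovation. From \eqref{eq:RM} and the Kushner-Stratonovich equation,
\[
d\log\frac{\pi_t}{\rho_t}=\Big(\frac{\cL_\circ^*\pi_t}{\pi_t}-\frac{\cL^*\rho_t}{\rho_t}-\tfrac12|v_t|^2-F_t+\rho_t(F_t)\Big)dt-v_t\cdot d\nu_t .
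\]
The noise term does not depend on $x$, so its covariation with $\pi_t$ integrates to zero. Hence $\KL(\pi_t|\rho_t)$ has drift $\cJ(\pi_t,\rho_t)-\frac12|v_t|^2-(\pi_t-\rho_t)(F_t)$.

The integrand in \eqref{eq:J} is a concave quadratic in $\nabla\log\rho$. Maximising it gives $\cJ\le K(1+\int\pi|\nabla\log\pi|^2)$, whose mean is at most $K$ by Lemma \ref{lem:reg}. By localisation and $\KL\ge0$, for $F$ bounded on $[0,T]$,
\begin{equation}\label{eq:balance}
\tfrac12(\cE_T-\cE_T^*)+\cA_T\le\KL(\pi_0|\rho_0)+\int_0^T\E\cJ(\pi_t,\rho_t)\,dt,\qquad\E\cJ(\pi_t,\rho_t)\le K .
\end{equation}

The next lemma is the main step. It says that a wrong generator produces little relative entropy in a nearly calibrated population.

\begin{lemma}\label{lem:key}
For each $\beta$ there are $\lambda,K>0$ such that, given $R,\zeta>0$, the following holds for all sufficiently small $\eps$. Let the signal lie in $\cC_\beta$, let $1\le T_1<T_2$, and suppose $|F_t|\le R$ for $t\le T_2$. Let $\sigma$ be uniform on $[T_1,T_2]$ and independent of $(X,B)$. Let $c$ be a finite-valued random variable with $\E|\rho_\sigma(\phi)-y(c)|_1\le\eps$ for some function $y$. Then
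\[
\E\cJ(\pi_\sigma,\rho_\sigma)+\lambda\big(\E\|\pi_\sigma-\rho_\sigma\|_1\big)^2\le K\sqrt\delta+\zeta,\qquad\text{where }\ \delta=\E\big|\E[\pi_\sigma(\phi)-\rho_\sigma(\phi)\mid c]\big|_1 .
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi_\sigma$, $\rho=\rho_\sigma$, $\bar\pi=\E[\pi|c]$, $\bar\rho=\E[\rho|c]$ and $\langle f\rangle=\E\int f\pi\,dx$. Terms $o(1)$ tend to zero with $\eps$, uniformly for fixed $\beta$ and $R$. Constants $K$ without a subscript do not depend on $R$.

Let $O=\max\pi/\min\pi$. Both $\max\pi$ and $1/\min\pi$ are at most $O$. By Jensen's inequality, both $\sup\bar\pi$ and $1/\inf\bar\pi$ are at most $\E[O|c]$. Lemma \ref{lem:reg} therefore gives
\begin{equation}\label{eq:ratios}
\E\sup(\pi/\bar\pi)+\E(\sup\bar\pi/\inf\bar\pi)\le K .
\end{equation}
Under $\langle\cdot\rangle$, the function $\nabla^k\bar\pi/\bar\pi$ is the conditional expectation of $\nabla^k\pi/\pi$ given $(c,x)$, with derivatives taken weakly. So the same lemma gives
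\begin{equation}\label{eq:scores}
\big\langle|\nabla\log\pi|^4+|\nabla^2\log\pi|^2+|\nabla\log\bar\pi|^4+|\nabla^2\log\bar\pi|^2\big\rangle\le K .
\end{equation}
Since $\bar\pi$ is bounded below, $\log\bar\pi\in W^{2,2}$. This justifies the integration by parts in Step 3.

\medskip\noindent\textbf{Step 1: from histograms to densities.} Let $\Theta f=\eps^{-m}\sum_j\phi_j\int f\phi_j$. This operator has a Markov kernel that is bounded by $\eps^{-m}$ and has range $O(\eps)$. Hence
\[
\|\Theta f\|_1\le\sum_j\Big|\int f\phi_j\Big|\le\|f\|_1,\qquad\|\Theta f-f\|_1\le K\eps\|\nabla f\|_1 .
\]
In particular $\E\|\Theta\pi-\pi\|_1=o(1)$.

For $\rho$, fix $v\in(0,1)$. By \eqref{eq:dLambda}, the ratio $\Lambda_t/\Lambda_{t-v}$ solves a linear equation with bounded coefficients, started from $1$. So $\E[\,|\Lambda_t/\Lambda_{t-v}-1|\mid\cF_{t-v}]\le K_R\sqrt v$. The time-$t$ marginal of $\Lambda_{t-v}Q$ is $e^{v\cL^*}\rho_{t-v}$, and therefore
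\[
\E\|\rho_t-e^{v\cL^*}\rho_{t-v}\|_1\le\E\,Q|\Lambda_t-\Lambda_{t-v}|\le K_R\sqrt v .
\]
The transition density of $\cL$ is smooth, so $\|\nabla e^{v\cL^*}\rho_{t-v}\|_1\le K_v$. Taking first $v$ and then $\eps$ small gives $\E\|\Theta\rho-\rho\|_1=o(1)$.

Both estimates pass to $\bar\pi$ and $\bar\rho$ by Jensen's inequality. Since $\E|\rho(\phi)-\bar\rho(\phi)|_1\le2\eps$, we obtain
\begin{equation}\label{eq:L1}
\E\|\rho-\bar\rho\|_1=o(1),\qquad\E\|\bar\pi-\bar\rho\|_1\le\delta+o(1).
\end{equation}

\noindent\textbf{Step 2: the logarithmic ratio is small.} Put $u=\log(\bar\pi/\rho)$ and $\vartheta=\langle\min(1,u^2)\rangle$. For $z>0$ we have $\min(1,|\log z|)\le2\min(1,|z-1|)$. Thus
\[
\min(1,u^2)\le2|\bar\pi-\bar\rho|/\bar\pi+2\min(1,|\rho-\bar\rho|/\bar\pi).
\]
The first term depends only on $(c,x)$, so its mean under $\langle\cdot\rangle$ is $2\E\|\bar\pi-\bar\rho\|_1$. The mean of the second is at most $2\E\big(\sup(\pi/\bar\pi)\,\|\rho-\bar\rho\|_1\big)^{1/2}$. By the Cauchy-Schwarz inequality, \eqref{eq:ratios} and \eqref{eq:L1},
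\begin{equation}\label{eq:theta}
\vartheta\le2\delta+o(1).
\end{equation}

\noindent\textbf{Step 3: entropy production.} Define
\[
w=\nabla\log(\pi/\bar\pi),\qquad\bar b=b+\tfrac12(\Sigma-\Sigma_\circ)\nabla\log\bar\pi,\qquad V=\bar b-\tfrac12(\Sigma+\Sigma_\circ)w .
\]
Then $\nabla\log(\pi/\rho)=w+\nabla u$, and the last bracket in \eqref{eq:J} equals $\bar b-\frac12\Sigma_\circ w-\frac12\Sigma\nabla u$. Expanding,
\[
\cJ=\int\pi\big(w\cdot\bar b-\tfrac12w\cdot\Sigma_\circ w-\tfrac12\nabla u\cdot\Sigma\nabla u+V\cdot\nabla u\big)dx .
\]
The first term has mean zero. Indeed $\bar b$ depends only on $(c,x)$, and $\E[\pi w|c]=\nabla\bar\pi-\bar\pi\nabla\log\bar\pi=0$.

Let $\tilde u$ be $u$ clipped to $[-1,1]$. Integration by parts and Young's inequality give
\begin{align*}
\int\pi\,V\cdot\nabla u&=-\int\pi\,(\nabla\cdot V+V\cdot\nabla\log\pi)\,\tilde u+\int_{|u|>1}\pi\,V\cdot\nabla u\\
&\le\int\pi\,|\nabla\cdot V+V\cdot\nabla\log\pi|\,|\tilde u|+\frac12\int\pi\,\nabla u\cdot\Sigma\nabla u+K\int_{|u|>1}\pi|V|^2 .
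\end{align*}
By \eqref{eq:scores}, both $\langle|V|^4\rangle$ and $\langle|\nabla\cdot V+V\cdot\nabla\log\pi|^2\rangle$ are at most $K$. The Cauchy-Schwarz inequality then bounds the means of the first and last terms by $K\sqrt\vartheta$. Therefore
\begin{equation}\label{eq:prod}
\E\cJ\le-\frac1{2\beta}\langle|w|^2\rangle+K\sqrt\vartheta .
\end{equation}

\noindent\textbf{Step 4: total variation.} The Hellinger bound on total variation and the Poincar\'e inequality on the torus give
\[
\|\pi-\bar\pi\|_1^2\le4\operatorname{Var}_{\bar\pi}\sqrt{\pi/\bar\pi}\le K\,\frac{\sup\bar\pi}{\inf\bar\pi}\int\pi|w|^2 .
\]
By \eqref{eq:ratios} and \eqref{eq:L1}, it follows that $\E\|\pi-\rho\|_1\le K\langle|w|^2\rangle^{1/2}+\delta+o(1)$. Combining this with \eqref{eq:theta}, \eqref{eq:prod} and $\delta\le2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Let $|F|\le R$, fix $\zeta>0$, and take $\eps$ as in Lemma \ref{lem:key}. Choose a finite continuous partition of unity $(\chi_i)$ on the simplex in $\R^J$, with $\chi_i$ supported within $\ell^1$-distance $\eps$ of a point $y(i)$. Let $\sigma$ be uniform on $[1,T]$. Using independent randomness, set $c=i$ with probability $\chi_i(\rho_\sigma(\phi))$. Then
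\[
\delta=\max_G\ \E\big[G(X_\sigma,\rho_\sigma)-\rho_\sigma(G(\cdot,\rho_\sigma))\big],
\]
where $G$ ranges over the finitely many functions $\sum_{i,j}\pm\chi_i(\rho(\phi))\phi_j(x)$. These are continuous and bounded by $1$, so $\limsup_T\delta\le\Cal$. Insert Lemma \ref{lem:key} in \eqref{eq:balance}, let $T\to\infty$, and then let $\zeta\to0$. This proves \eqref{eq:rigid}.

For a fixed continuous $F$, the definition of $\Cal$ gives $\limsup_T|\cA_T|/T\le\|F\|_\infty\Cal$, and the last claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:generic}}\label{pf:generic}

\begin{proof}
We use a dimension count of the kind familiar from embedding theorems \cite{SYC91}. Let $M=2m+m(m+1)$ and $d\ge2M+1$, and let $\mathcal H$ be the space of real trigonometric polynomials of degree at most $d$. Put $u_0=h$ and $u_{k+1}=\nabla h\cdot S\nabla u_k$. By induction, for $k\ge2$,
\[
u_k=2\nabla^kh[S\nabla h,\dots,S\nabla h]+\text{terms in derivatives of $h$ of order less than $k$}.
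\]
So where $\nabla h(x)\ne0$, the map from the $M$-jet of $h$ at $x$ to $u=(u_0,\dots,u_M)$ has a triangular, surjective derivative.

For $x\neq x'$ there is an element of $\mathcal H$ with any prescribed $M$-jet at $x$ and zero $M$-jet at $x'$. To construct it, multiply $\big(\sum_i(1-\cos2\pi(z_i-x'_i))\big)^{M+1}$ by a suitable polynomial of degree $M$ in the local coordinates $\sin2\pi(z_i-x_i)$. It follows that
\[
(h,x,x',S,S')\mapsto u(x,S)-u(x',S')\in\R^{M+1}
\]
is a submersion on the open set where $x\ne x'$ and $\nabla h(x)\neq0$.

That set has dimension $\dim\mathcal H+M$. The zero set of the map is therefore a manifold of dimension $\dim\mathcal H-1$, and its projection to $\mathcal H$ is null. Any non-constant $h$ outside this projection satisfies Assumption \ref{ass:obs}, with $\mathcal N$ the set of its critical points.
\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}}\label{pf:learn}

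\begin{proof}
\textbf{Step 1: choice of parameters.} Fix $\beta$ and $R$, and note that \eqref{eq:rule} gives $|F|\le R$. Take $\eps$ from Lemma \ref{lem:key} with $\zeta=1/R$. The processes $\rho_t(\phi)$ and $\phi(X_t)$ are It\^o processes with bounded coefficients. So we can choose $\tau$ such that, uniformly over $\cC_\beta$, $k$ and $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{eq:tau}
\E|\rho_t(\phi)-\rho_{t_k}(\phi)|_1+\E|\phi(X_t)-\phi(X_{t_k})|_1\le\tfrac12\min(\eps,R^{-2}).
\end{equation}
By Lemma \ref{lem:est}, choose the estimators so that $\E|\E[\hat\phi_k|\cF_{t_k}]-\phi(X_{t_k})|_1\le\frac12R^{-2}$. Define
\[
v_k=\hat\phi_k-\rho_{t_k}(\phi),\qquad v_k^*=\frac1\tau\int_{t_k}^{t_{k+1}}(\phi(X_t)-\rho_t(\phi))\,dt .
\]
Then
\begin{equation}\label{eq:vbias}
\E\big|\E[v_k-v_k^*\mid\cF_{t_k}]\big|_1\le R^{-2}.
\end{equation}

\noindent\textbf{Step 2: miscalibration forces a selective advantage.} Let $\theta^*$ be a deterministic table with entries in $[-R,R]$. Clipping does not increase the distance to $\theta^*$, so
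\[
|\theta_{k+1}-\theta^*|^2\le|\theta_k-\theta^*|^2-2\eta\,(\theta^*-\theta_k)(c_k)\cdot v_k+\eta^2|v_k|^2 .
\]
The table is finite and $v_k$ is bounded. Summing over $k$, we can therefore choose $\eta$ and then $N_R$, independently of $\theta^*$ and of the signal, such that
\[
\frac1N\sum_{k<N}(\theta^*-\theta_k)(c_k)\cdot v_k\le\frac1R\qquad\text{for all }N\ge N_R .
\]
Take expectations and replace $v_k$ by $v_k^*$. Since $\theta_k$ and $c_k$ are $\cZ_{t_k}$-measurable, \eqref{eq:vbias} shows that this costs at most $2/R$.

Let $\cI=[t_0,t_N]$, let $\sigma$ be uniform on $\cI$, and let $c=c_k$ for the block containing $\sigma$. By \eqref{eq:tau}, this $c$ satisfies the hypothesis of Lemma \ref{lem:key} with $y(c)=c$. Choose $\theta^*(c)=R\operatorname{sign}\E[\pi_\sigma(\phi)-\rho_\sigma(\phi)|c]$, entry by entry. We obtain
\[
\frac1{|\cI|}\,\E\int_{\cI}\big(F_t(X_t)-\rho_t(F_t)\big)dt\ge R\delta-\frac3R .
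\]

\noindent\textbf{Step 3: fixed $R$.} Let $\Psi_t=\E[\cJ(\pi_t,\rho_t)-F_t(X_t)+\rho_t(F_t)]$, and let $\dist_{\cI}$ be the average of $\E\|\pi_t-\rho_t\|_1$ over $\cI$. By Step 2 and Lemma \ref{lem:key},
\begin{equation}\label{eq:good}
\frac1{|\cI|}\int_{\cI}\Psi_t\,dt+\lambda\,\dist_{\cI}^2\le K\sqrt\delta-R\delta+\frac4R\le\frac{K^2/4+4}R .
\end{equation}
By \eqref{eq:balance}, we have $\Psi_t\le K+2R$ and
\begin{equation}\label{eq:psi}
0\le\tfrac12(\cE_T-\cE_T^*)\le\KL(\pi_0|\rho_0)+\int_0^T\Psi_t\,dt .
\end{equation}
Letting $N\to\infty$ in \eqref{eq:good} proves the first claim.

\medskip\noindent\textbf{Step 4: the schedule.} In epoch $R=1,2,\dots$ restart the table, but not the population. Use parameters $\eps_R,\tau_R,\eta_R,N_R$ and estimators that are valid for all integers $\beta\le R$. Let the epoch consist of at least $N_R$ blocks and have length at least $1+(R+1)^2N_{R+1}\tau_{R+1}$.

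Fix a signal in $\cC_\beta$, with $\beta$ an integer, and let $T$ lie in epoch $R+1$. Then $[0,T]$ splits into three parts:
\begin{itemize}
\item a fixed initial interval, ending at the start of epoch $\beta$;
\item intervals $\cI$, at most one for each epoch from $\beta$ onwards, on which \eqref{eq:good} holds with the cap $R_{\cI}$ of that epoch and with the same $\lambda$ and $K$;
\item a final interval of length at most $N_{R+1}\tau_{R+1}\le T/(R+1)^2$, on which $\Psi_t\le K+2(R+1)$.
\end{itemize}
Since $\sum_{\cI}|\cI|/R_{\cI}=o(T)$, inequality \eqref{eq:psi} gives $\sum_{\cI}|\cI|\,\dist_{\cI}^2=o(T)$. The Cauchy-Schwarz inequality now gives $\dist_T\to0$.
\end{proof}

\section{Conclusion}

The benefits of non-local fitness found in the linear-Gaussian example of \cite{PW24} carry over to non-linear problems, provided the fitness responds to the population's own errors. With constant parameters the error can be arbitrarily larger than that of the optimal filter. With feedback, quadratic frequency dependence calibrates the covariance, and general frequency dependence recovers the optimal filter. The correspondence between evolution and Bayesian inference therefore does not require mutation to imitate the environment.

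Several limitations remain. Our proofs use boundedness of $h$, and Section \ref{sec:torus} also uses compactness of the trait space. The calibration and convergence statements concern time averages. The rule \eqref{eq:tune} needs only one extra matrix when $l=0$, but the table in \eqref{eq:rule} is very large and we give no rate in $T$ for it. It would be useful to know which smaller families of interactions suffice, and what survives in a finite population.

\appendix
\section{Technical lemmata}

Both lemmas are in the setting of Section \ref{sec:torus}. The first uses integration by parts on path space, in the spirit of \cite{BM81}.

\begin{lemma}\label{lem:reg}
\textbf{Regularity of the optimal filter.} Uniformly over $\cC_\beta$ and $t\ge0$,
\[
\E\int\pi_t\Big(\Big|\frac{\nabla\pi_t}{\pi_t}\Big|^4+\Big|\frac{\nabla^2\pi_t}{\pi_t}\Big|^2\Big)dx+\E\Big(\frac{\max\pi_t}{\min\pi_t}\Big)^2\le K .
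\]
\end{lemma}

\begin{proof}
Write $dX=g_\circ(X)\,du+\Sigma_\circ^{1/2}dW$, and let $\omega_u=(u-t+1)_+$ for $u\in[0,t]$. For $y\in\R^m$, Girsanov's theorem shows that the law of $(X-y\omega,Z)$ has density
\[
N_y=\frac{\pi_0(X_0+y\omega_0)}{\pi_0(X_0)}\exp\big(M^y_t-\tfrac12[M^y]_t\big)
\]
with respect to that of $(X,Z)$, where
\[
M_t^y=\int_0^t\Sigma_\circ^{-1/2}\big(g_\circ(X_u+y\omega_u)-g_\circ(X_u)-y\dot\omega_u\big)\cdot dW_u+\int_0^t\big(h(X_u+y\omega_u)-h(X_u)\big)\cdot dB_u .
\]
Since $\omega_t=1$,
\[
\pi_t(X_t+y)/\pi_t(X_t)=\E[N_y\mid X_t,\cZ_t].
\]
The integrands in $M^y$ vanish outside the last unit of time, and they are smooth in $y$ with bounded derivatives. So $y\mapsto N_y$ is twice differentiable in $L^2$, and $\E N_y^2\le K$ on $[0,1]^m$.

Differentiating at $y=0$ expresses $(\nabla^k\pi_t/\pi_t)(X_t)$ as a conditional expectation of $\nabla_y^kN_0$, for $k=1,2$. The variable $\nabla_yN_0$ is the sum of a bounded term and It\^o integrals of bounded integrands over at most unit time, so each of its exponential moments is uniformly bounded. Likewise $\E|\nabla^2_yN_0|^2\le K$. These bounds depend on the signal only through $\beta$, and they give the first estimate.

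Next, $\int_{[0,1]^m}\pi_t(x+y)\,dy=1$. So for each $\alpha>0$,
\[
\E\int e^{\alpha|\nabla\log\pi_t|}dx=\int_{[0,1]^m}\E\big[N_y\,e^{\alpha|\nabla\log\pi_t(X_t)|}\big]dy\le K_\alpha .
\]
With $p=m+1$, Morrey's inequality gives $\log(\max\pi_t/\min\pi_t)\le K\|\nabla\log\pi_t\|_{L^p}$. Finally, $\exp\|f\|_{L^p}\le e^p\int e^{|f|}dx$ for any $f$. This follows from Jensen's inequality applied to $\max(|f|,p)^p$, since $z\mapsto\exp(z^{1/p})$ is convex for $z\ge p^p$. Together these three inequalities give the second estimate.
\end{proof}

\begin{lemma}\label{lem:est}
\textbf{Nearly unbiased estimators.} Let Assumption \ref{ass:obs} hold, let $\varphi:\T\to[0,1]$ be continuous, and let $\beta,\tau,\zeta>0$. There is a bounded function $\hat\varphi$ of finitely many increments $Z_{t+v}-Z_t$, $0\le v\le\tau$, such that
\[
\E\big|\E[\hat\varphi\mid\cF_t]-\varphi(X_t)\big|\le\zeta
\]
for all $t\ge0$ and all signals in $\cC_\beta$.
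\end{lemma}

\begin{proof}
Call $u(x,S)$ \emph{recoverable} if, for all $\tau',\zeta'>0$, there are distinct times $v_1,\dots,v_N\in[0,\tau')$ and a continuous function $G$ with
\[
\mathbb P\big(|G(h(X_{t+v_1}),\dots,h(X_{t+v_N}))-u(X_t,\Sigma_\circ)|>\zeta'\big)\le\zeta',
\]
uniformly over $t$ and $\cC_\beta$. The components of $h$ are recoverable.

Let $u,u'$ be smooth and recoverable. Divide $[t,t+v]$ into $k$ equal parts, and form $v^{-1}$ times the sum of the products of the increments of $u(X,\Sigma_\circ)$ and $u'(X,\Sigma_\circ)$. These are It\^o processes with uniformly bounded coefficients. So as $k\to\infty$ and then $v\to0$, this quantity converges in $L^2$ to $(\nabla u\cdot\Sigma_\circ\nabla u')(X_t,\Sigma_\circ)$, uniformly over $t$ and $\cC_\beta$. Fix $v<\tau'/2$ and $k$, and replace the finitely many values of $u$ and $u'$ by their approximations on windows of length $\tau'/2$. This shows that $\nabla u\cdot S\nabla u'$ is recoverable, and hence so is every element of $\mathcal U$.

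By Lemma \ref{lem:reg}, the density $\E\pi_t$ of $X_t$ is bounded by $K$. So there is a compact set $A\subset\T\setminus\mathcal N$ for which $\mathbb P(X_t\notin A)$ is uniformly as small as we wish. On the compact set $A\times\{\beta^{-1}I\le S\le\beta I\}$, Assumption \ref{ass:obs} makes $\varphi(x)$ a function of $u(x,S)$. This function is continuous by compactness, and it has a uniformly continuous extension with values in $[0,1]$. Thus $\varphi$ is recoverable with $0\le G\le1$, and the approximation holds in $L^1$.

Since $h$ is bounded, we may replace $G$ by a real trigonometric polynomial $\sum_\omega\gamma_\omega e^{i\omega\cdot y}$ on $\R^{nN}$ that is uniformly close to it on the range of its arguments. For small $v$ the windows $[t+v_j,t+v_j+v]$ are disjoint and lie in $[t,t+\tau]$. Replacing each $h(X_{t+v_j})$ by the average of $h(X)$ over its window changes the result by $O(\sqrt v)$ in $L^1$.

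The vector $Y=\big((Z_{t+v_j+v}-Z_{t+v_j})/v\big)_{j\le N}$ equals the vector of these averages plus Gaussian noise of covariance $I/v$. This noise is independent of $X$ and $\cF_t$ jointly. Therefore
\[
\hat\varphi=\operatorname{Re}\sum_\omega\gamma_\omega\exp\big(i\omega\cdot Y+|\omega|^2/(2v)\big)
\]
has, given $X$ and $\cF_t$, conditional mean equal to the trigonometric polynomial evaluated at the averages. Conditioning on $\cF_t$ completes the proof.
\end{proof}

\end{document}
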